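\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\Nd}[1]{\|#1\|_{\nabla}}

\begin{document}

\title{A first-order barrier for collocated discrete weak formulations of the Stokes equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A first-order barrier for collocated Stokes formulations}
\institute{}
\maketitle

\begin{abstract}
The robust loss of Collocation-based Robust Variational Physics-Informed Neural Networks (CRVPINN) for the Stokes equations is built from first-order one-sided differences. We ask which other stencils can replace them, and we classify these stencils. On any bounded $C^1$ domain in dimension $d\ge2$, a gradient stencil satisfies the discrete Babu\v{s}ka--Aziz inequality uniformly in the mesh size if and only if, up to an invertible scalar filter, it is the gradient of linear interpolation on a lattice simplex of minimal volume. Hence no stencil of order two or more gives a robust loss on such a domain. On the unit square the answer is different, and we give a necessary and sufficient condition on the complex zeros of the symbol. For every higher-order stencil that acts along the coordinate axes, the square root of the loss can underestimate the error by a factor of at least $ch^{-2}$. Adding a suitable transverse difference gives explicit stable stencils of every order on the square.
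\keywords{Discrete weak formulations \and Collocation methods \and Robust loss \and Stokes equations \and Inf-sup condition \and Newton polytope}
\end{abstract}

\section{Introduction}

Neural networks are now widely used as trial functions for partial differential equations. Physics-Informed Neural Networks \cite{raissi} minimize a strong residual at collocation points, and their variational version \cite{kharazmi} minimizes a weak residual. The robust variant \cite{rojas} weights the weak residual by the inverse of a Gram matrix $\Gamma$,
\begin{equation}
\mathcal L(\theta)=\mathrm{RES}(\theta)^T\,\Gamma^{-1}\,\mathrm{RES}(\theta).
\end{equation}
The CRVPINN method \cite{los} evaluates this loss with sums and finite differences on a grid of spacing $h$. For the Stokes equations, the difference $e$ between the network and the discrete solution satisfies
\begin{equation}\label{eq:robust}
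\sqrt{\mathcal L}\le\|e\|_h\le K_h\sqrt{\mathcal L},
\end{equation}
and the loss is \emph{robust} if the best constant $K_h$ stays bounded as $h\to0$.

S\l{}u\.zalec, \L{}o\'s, Vilkha and Paszy\'nski \cite{source} study this formulation on the unit square. All unknowns live on one grid. The pressure gradient is a forward difference, the divergence is its negative adjoint, and the pressure space is the image of the divergence. They deduce robustness from a discrete Babu\v{s}ka--Aziz inequality, which they state without proof and illustrate by a computation.

Forward differences are only first-order accurate. A network can be evaluated anywhere, also slightly outside the domain, so the obvious improvement is to use a wider stencil at every collocation point and keep the rest of the construction. Which stencils keep the loss robust?

The earlier results known to us concern particular schemes. Shin and Strikwerda \cite{shin} prove inf-sup conditions for forward, backward and staggered differences, and Aristov and Chizhonkov \cite{aristov} compute the constants of staggered schemes on rectangles. Reiss \cite{reiss} avoids odd-even decoupling on collocated grids at arbitrary order. Lee and Du \cite{lee} obtain stable periodic Stokes problems from one-sided nonlocal gradients. On a periodic grid only the zeros of the symbol at real frequencies matter, and there is no restriction on the order.

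In this paper we answer the question for all finite stencils. On smooth domains, the stencil of \cite{source} is the only stable one, up to an affine change of lattice coordinates and a scalar filter (Theorem~\ref{thm:barrier}). In particular, the order cannot exceed one. On the square, we characterize stability by the complex zeros of the symbol (Theorem~\ref{thm:square}). The usual higher-order formulas all fail there, but stable stencils of every order exist (Corollaries~\ref{cor:axis} and~\ref{cor:high}).

The idea that complex zeros of a symbol govern estimates up to the boundary is classical, both for differential operators \cite{smith} and for difference schemes \cite{gks}. Our main step is a lower bound for the symbol that is uniform over all directions of the boundary. It excludes zeros at infinity as well, so the Kouchnirenko--Bernstein theorem \cite{bernstein,kouch} determines the volume of the stencil.

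\section{Mathematical framework}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded connected open set and let $h=1/N$. The interior collocation points are indexed by
\begin{equation}
I_h=\{x\in\Z^d: hx\in\Omega\},
\end{equation}
which we assume to be nonempty. We use the scalar product $(u,v)=\sum_{x\in\Z^d}u(x)\cdot v(x)$, its norm $\|\cdot\|$, and the undivided forward and backward gradients $\nabla_\pm$. We put $\Nd{u}=\|\nabla_+u\|=\|\nabla_-u\|$, so that $\Nd u\le2\sqrt d\,\|u\|$. Constants $c,C>0$ may depend on the domain and the stencil, but not on $h$.

A \emph{stencil} is an operator
\begin{equation}
(Gp)(x)=\sum_{a\in S}g_a\,p(x+a),\qquad S\subset\Z^d\text{ finite},\quad 0\ne g_a\in\R^d,
\end{equation}
such that $Gp=\nabla p$ for affine $p$. It has \emph{order at least $r$} if this holds for all polynomials of degree at most $r$. Its divergence $B$ is defined by $(Bu,p)=-(u,Gp)$, and its \emph{symbol} is $g(z)=\sum_a g_az^a$. For finitely supported $u$ we write $\hat u(z)=\sum_xu(x)z^x$. Then
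\begin{equation}
\widehat{Bu}=-g\cdot\hat u,
\end{equation}
and $\|u\|$ is the $L^2$ norm of $\hat u$ on the torus $\T^d=\{|z_1|=\dots=|z_d|=1\}$ with normalized measure. Order at least $r$ is equivalent to
\begin{equation}\label{eq:order}
g(e^{\xi_1},\dots,e^{\xi_d})=\xi+O(|\xi|^{r+1}).
\end{equation}
In particular, $g$ vanishes at $\one=(1,\dots,1)$ and its Jacobian there is the identity.

Let $V(I)$ be the space of finitely supported vector fields that vanish outside $I$. As in \cite{source}, the velocity and pressure spaces are
\begin{equation}
V_h=V(I_h),\qquad P_h=BV_h.
\end{equation}
Thus $P_h$ consists of the functions on $I_h+S$ that are orthogonal to every $p$ with $Gp=0$ on $I_h$. All spurious pressure modes are discarded from the start. The \emph{discrete Babu\v{s}ka--Aziz constant} is
\begin{equation}
\beta_h(G)=\inf_{0\ne p\in P_h}\ \sup_{0\ne u\in V_h}\frac{(Bu,p)}{\Nd u\,\|p\|}.
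\end{equation}
It is the same in physical units, because the powers of $h$ cancel. We call $G$ \emph{stable on $\Omega$} if $\liminf_{h\to0}\beta_h(G)>0$.

\begin{lemma}\label{lem:right}
The constant $\beta_h$ is the largest number such that every $f\in P_h$ equals $Bv$ for some $v\in V_h$ with $\beta_h\Nd v\le\|f\|$. The same holds for complex-valued functions. Moreover, $\|Bu\|\le C\Nd u$ for all finitely supported $u$, and $0<\beta_h\le C$.
\end{lemma}

\begin{proof}
Both descriptions give the least nonzero singular value of the real operator $B$ on $(V_h,\Nd\cdot)$. Since $\sum_ag_a=0$, the function $Bu$ is a fixed linear combination of translates of first differences of $u$.
\qed
\end{proof}

We now define the loss. Let $(\cdot,\cdot)_h=h^d(\cdot,\cdot)$, $\nabla_h=h^{-1}\nabla_-$ and $B_h=h^{-1}B$. Let $\Sigma_h$ be the space of matrix fields on a finite set that contains the support of $\nabla_-u$ for all $u\in V_h$. Define an operator $A$ on $V_h\times\Sigma_h\times P_h$ by
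\begin{equation}
\begin{aligned}
\big(A(u,\sigma,p),(v,\tau,q)\big)_h={}&(\sigma,\nabla_hv)_h-(p,B_hv)_h\\
&+(\sigma-\nabla_hu,\tau)_h+(B_hu,q)_h.
\end{aligned}
\end{equation}
The test space carries the adjoint graph norm $(\|w\|_h^2+\|A^Tw\|_h^2)^{1/2}$, and $\mathcal L$ is the squared dual norm of the residual $Ae$. For $G=\nabla_+$ on the square, this is the formulation of \cite{source}. The next lemma is a standard saddle point estimate \cite{brezzi}, and its upper bound corresponds to the argument in \cite{source}.

\begin{lemma}[Robustness is equivalent to stability]\label{lem:loss}
Inequality \eqref{eq:robust} holds, and its best constant satisfies $\beta_h^{-2}\le K_h\le C\beta_h^{-2}$.
\end{lemma}

\begin{proof}
Let $e=(u,\sigma,p)$ and $Ae=(f,H,\varrho)$. Then $\sigma=\nabla_hu+H$ and $B_hu=\varrho$. By the discrete Poincar\'e inequality,
\begin{equation}\label{eq:mom}
|(\nabla_hu,\nabla_hv)_h-(p,B_hv)_h|\le F\|\nabla_hv\|_h,\qquad F=C\|f\|_h+\|H\|_h,
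\end{equation}
for all $v\in V_h$. Choose $w\in V_h$ with $B_hw=\varrho$ and $\beta_h\|\nabla_hw\|_h\le\|\varrho\|_h$. Taking $v=u-w$ gives $\|\nabla_hu\|_h\le F+2\beta_h^{-1}\|\varrho\|_h$, and then \eqref{eq:mom} gives $\beta_h\|p\|_h\le\|\nabla_hu\|_h+F$. Hence the least singular value $\alpha$ of $A$ is at least $c\beta_h^2$.

Conversely, let $p$ be a singular vector of $B$ for $\beta_h$. The solution $u\in V_h$ of $(\nabla_hu,\nabla_hv)_h=(p,B_hv)_h$ satisfies $B_hu=\beta_h^2p$. Thus $A(u,\nabla_hu,p)=(0,0,\beta_h^2p)$ and $\alpha\le\beta_h^2$.

Finally, $\mathcal L=(Ae,(I+AA^T)^{-1}Ae)_h$. The singular value decomposition of $A$ gives \eqref{eq:robust} with $K_h=(1+\alpha^{-2})^{1/2}$.
\qed
\end{proof}

\begin{lemma}\label{lem:local}
Let $F$ be a real continuous function on a torus and $\rho$ a nonzero Laurent polynomial. If $\int F|\rho\psi|^2\ge0$ for all complex Laurent polynomials $\psi$, then $F\ge0$.
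\end{lemma}

\begin{proof}
By density, the inequality holds for all continuous $\psi$. Hence $F|\rho|^2\ge0$, and the set where $\rho\ne0$ is dense.
\qed
\end{proof}

We call a stencil \emph{primitive} if the components of its symbol are coprime as Laurent polynomials. A \emph{filter} is a real Laurent polynomial $\varphi$ with $\varphi(\one)=1$ and no zero on $\T^d$.

\begin{lemma}[Common factors]\label{lem:factor}
Every symbol can be written as $g=\varphi g'$, where $\varphi(\one)=1$ and $g'$ is the symbol of a primitive stencil $G'$. We have
\begin{equation}\label{eq:filter}
\beta_h(G')\min_{\T^d}|\varphi|\le\beta_h(G)\le\beta_h(G')\max_{\T^d}|\varphi|.
\end{equation}
If $\varphi$ is not a filter, then $\beta_h(G)\to0$.
\end{lemma}

\begin{proof}
Let $\varphi$ be a greatest common divisor of the components of $g$. If $\varphi(\one)=0$, the Jacobian of $g$ at $\one$ would have rank at most one. So we can normalize $\varphi(\one)=1$, and then $g'$ satisfies \eqref{eq:order} with $r=1$. The equations $Bv=Bu$ and $B'v=B'u$ are equivalent, so \eqref{eq:filter} follows from Lemma~\ref{lem:right}.

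Suppose $0<\beta<\limsup\beta_h(G)$. Every finitely supported $u$ has a translate in $V_h$ for all small $h$. Lemma~\ref{lem:right} therefore gives $v$ with
\begin{equation}
\beta\|B'u\|=\beta\|B'v\|\le C\beta\Nd v\le C\|Bu\|.
\end{equation}
Taking $\hat u=(\psi,0,\dots,0)$ and using Lemma~\ref{lem:local}, we get $|\varphi|\ge\beta/C$ on $\T^d$.
\qed
\end{proof}

We also need the usual flux interpolation, in the manner of Fortin \cite{fortin}. Let $Q_x=x+(-\frac12,\frac12)^d$.

\begin{lemma}[Flux interpolation]\label{lem:flux}
Let $D$ be a translated and dilated copy of a fixed bounded Lipschitz domain. Let $f$ have zero sum and be supported in $\{x:Q_x\subset D\}$. There is a field $u$ with $\nabla_-\cdot u=f$ and $\Nd u\le C\|f\|$, such that $u_k(x)=0$ unless the common face of $Q_x$ and $Q_{x+e_k}$ meets $D$.
\end{lemma}

\begin{proof}
The continuous Babu\v{s}ka--Aziz inequality \cite[Ch.~I, \S2]{girault} gives $w\in H^1_0(D)^d$ with $\operatorname{div}w=\sum_xf(x)1_{Q_x}$ and $\|\nabla w\|_{L^2}\le C\|f\|$. Its constant is invariant under translations and dilations. Extend $w$ by zero, and let $u_k(x)$ be the integral of $w_k$ over the face in question. The divergence theorem gives $\nabla_-\cdot u=f$. The trace and Poincar\'e inequalities give
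\begin{equation}
|u_k(x+e_j)-u_k(x)|\le C\|\nabla w\|_{L^2(x+(-2,2)^d)},
\end{equation}
and it remains to square and sum.
\qed
\end{proof}

\section{Theoretical foundations of the first-order barrier}

We call $G$ a \emph{simplex stencil} if $S$ is the vertex set of a simplex of volume $1/d!$. Then $S=\{a_0,a_0+b_1,\dots,a_0+b_d\}$ for a basis $b_1,\dots,b_d$ of $\Z^d$, and exactness on affine functions forces
\begin{equation}\label{eq:simplex}
b_k\cdot Gp(x)=p(x+a_0+b_k)-p(x+a_0),\qquad k=1,\dots,d.
\end{equation}
Both $\nabla_+$ and $\nabla_-$ are simplex stencils.

\begin{theorem}\label{thm:barrier}
Let $\Omega\subset\R^d$, $d\ge2$, be a bounded $C^1$ domain. A stencil is stable on $\Omega$ if and only if its symbol is the product of a filter and the symbol of a simplex stencil. For every other stencil, $\beta_h\to0$ and $K_h\to\infty$. This is the case for every stencil of order at least two.
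\end{theorem}

The proof uses four lemmas. The first three give necessity, and the fourth gives sufficiency. In this section $\Omega$ is as in the theorem.

\begin{lemma}[Passage to half-spaces]\label{lem:half}
Suppose $0<\beta<\limsup\beta_h(G)$. Let $\nu\in\Z^d$ have coprime entries, and put $H_j=\{x\in\Z^d:\nu\cdot x\ge j\}$. For every $u\in V(H_1)$ there is $v\in V(H_0)$ with $Bv=Bu$ and $\beta\Nd v\le\|Bu\|$.
\end{lemma}

\begin{proof}
Let $y$ minimize $\nu\cdot y$ over $\overline\Omega$, so that $\nu$ is an inner normal at $y$. Since the entries of $\nu$ are coprime, there are $x_h\in\Z^d$ with
\begin{equation}
\nu\cdot x_h=\lceil\nu\cdot y/h\rceil,\qquad\sup_h|x_h-y/h|<\infty.
\end{equation}
Then $I_h-x_h\subset H_0$. For fixed $x\in H_1$, the vector $h(x+x_h)-y$ has length $O(h)$, and its scalar product with $\nu$ is at least $h$. As the boundary is $C^1$, we have $x\in I_h-x_h$ for small $h$. Thus $I_h-x_h$ contains the support of $u$ for all small $h$. Choose such an $h$ with $\beta_h>\beta$ and apply Lemma~\ref{lem:right}.
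\qed
\end{proof}

\begin{lemma}[Lower bound for the complex symbol]\label{lem:symbol}
Let $G$ be primitive and $0<\beta<\limsup\beta_h(G)$. For all $z\in(\C^*)^d$, where $\C^*=\C\setminus\{0\}$,
\begin{equation}\label{eq:corona}
|g(z)|\ge\beta\,\omega(z)\max_{a\in S}|z^a|,\qquad
\omega(z)^2=\sum_{j=1}^d\frac{|z_j-1|^2}{\max(1,|z_j|^2)}.
\end{equation}
\end{lemma}

\begin{proof}
We test Lemma~\ref{lem:half} with reproducing kernels, as in the elementary direction of corona theorems. Fix $\nu$ as in that lemma. Choose lattice coordinates $x=(x',t)$ with $t=\nu\cdot x$, and write $z^x=w^{x'}\zeta^t$. Put $t_0=\min_{a\in S}\nu\cdot a$ and $\tilde g=\zeta^{-t_0}g$.

The components of $\tilde g$ are polynomials in $\zeta$ whose coefficients are Laurent polynomials in $w$. They are not all divisible by $\zeta$. By primitivity and Gauss's lemma, they are coprime in $\R(w)[\zeta]$. Clearing denominators in a B\'ezout identity, we get
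\begin{equation}
\tilde g\cdot q=\rho(w)\not\equiv0,
\end{equation}
where the vector $q$ is polynomial in $\zeta$, and $q$ and $\rho$ are Laurent polynomials in $w$. Fix $\zeta_0$ with $0<|\zeta_0|<1$.

\begin{claim}
Every $v\in V(H_0)$ satisfies
\begin{equation}\label{eq:hardy}
(1-|\zeta_0|^2)\int_{\T^{d-1}}\big(\omega^2|\hat v|^2\big)(w,\zeta_0)\,dw\le\Nd v^2.
\end{equation}
\end{claim}

\noindent
By Cauchy--Schwarz, every polynomial $F(\zeta)$ satisfies $(1-|\zeta_0|^2)|F(\zeta_0)|^2\le\int_\T|F|^2$. For $w\in\T^{d-1}$, apply this to $(z_j-1)\zeta^{\max(0,-\nu_j)}\hat v$, which is a polynomial in $\zeta$. At $\zeta_0$ we have $|z_j|=|\zeta_0|^{\nu_j}$, so its modulus there is $|z_j-1||\hat v|/\max(1,|z_j|)$. Summing over $j$ and integrating over $w$ proves the claim.

\begin{claim}
For every $w\in\T^{d-1}$, we have $\beta|\zeta_0|\,\omega(w,\zeta_0)\le|\tilde g(w,\zeta_0)|$.
\end{claim}

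\noindent
Let $\kappa(\zeta)=\sum_{t=0}^n\bar\zeta_0^{\,t}\zeta^t$, so that
\begin{equation}
\kappa(\zeta_0)=\|\kappa\|^2=\frac{1-|\zeta_0|^{2n+2}}{1-|\zeta_0|^2}.
\end{equation}
For a Laurent polynomial $\psi(w)$, define $u\in V(H_1)$ by $\hat u=\zeta\kappa\psi q$. Lemma~\ref{lem:half} gives $v\in V(H_0)$ with
\begin{equation}
\tilde g\cdot\hat v=\zeta\kappa\psi\rho,\qquad\beta\Nd v\le\|\kappa\|\,\|\rho\psi\|.
\end{equation}
For every $\varepsilon>0$, the first relation implies $|\hat v|^2\ge|\zeta_0|^2\|\kappa\|^4|\rho\psi|^2/(|\tilde g|^2+\varepsilon)$ at $(w,\zeta_0)$. We insert this in \eqref{eq:hardy}, use the second relation, and let $n\to\infty$. The result is
\begin{equation}
\int_{\T^{d-1}}\frac{\beta^2|\zeta_0|^2\,\omega(w,\zeta_0)^2}{|\tilde g(w,\zeta_0)|^2+\varepsilon}\,|\rho\psi|^2\,dw\le\int_{\T^{d-1}}|\rho\psi|^2\,dw.
\end{equation}
By Lemma~\ref{lem:local} the fraction is at most one. Letting $\varepsilon\to0$ proves the claim.

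\medskip
Now write $\log|z|=(\log|z_j|)_j$. If $\log|z|=-s\nu$ with $s>0$, then $w\in\T^{d-1}$, $|\zeta|=e^{-s}$ and $\max_a|z^a|=|\zeta|^{t_0}$. At such a point, the second claim is \eqref{eq:corona} with $\beta e^{-s}$ in place of $\beta$.

Given any $z\notin\T^d$, choose distinct vectors $\nu^{(n)}$ with coprime entries whose directions converge to that of $-\log|z|$. Then $|\nu^{(n)}|\to\infty$, so $-s_n\nu^{(n)}\to\log|z|$ for suitable positive $s_n\to0$. Continuity gives \eqref{eq:corona} at $z$, and then also on $\T^d$.
\qed
\end{proof}

\begin{lemma}\label{lem:volume}
A stencil that satisfies \eqref{eq:corona} with some $\beta>0$ is a simplex stencil.
\end{lemma}

\begin{proof}
We use the Kouchnirenko--Bernstein theorem \cite{bernstein,kouch} in the following form. Let $f=(f_1,\dots,f_d)$ be Laurent polynomials with the same Newton polytope $\Delta$. For $0\ne\eta\in\R^d$, let $f^\eta$ consist of the terms whose exponents maximize $\eta\cdot a$ over $\Delta$. If no system $f^\eta=0$ has a solution in $(\C^*)^d$, then $f=0$ has exactly $d!\operatorname{vol}\Delta$ solutions in $(\C^*)^d$, counted with multiplicity.

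Let $\Delta$ be the convex hull of $S$. After multiplying $g$ by a generic invertible matrix, every component has Newton polytope $\Delta$. This does not change the zeros of $g$, their multiplicities, or the zeros of $g^\eta$.

Fix $z\in(\C^*)^d$ and $\eta\ne0$. Put $z(s)=(z_je^{s\eta_j})_j$ and $\mu=\max_{a\in S}\eta\cdot a$. As $s\to\infty$, the vector $e^{-s\mu}g(z(s))$ tends to $g^\eta(z)$, and $e^{-s\mu}\max_a|z(s)^a|$ has a positive limit. Some coordinate of $z(s)$ tends to $0$ or $\infty$, so $\liminf\omega(z(s))\ge1$. Hence \eqref{eq:corona} gives $g^\eta(z)\ne0$, and the theorem applies.

By \eqref{eq:corona}, the only zero of $g$ in $(\C^*)^d$ is $\one$, and it is simple by \eqref{eq:order}. Therefore $\operatorname{vol}\Delta=1/d!$. Any $d+1$ affinely independent points of $S$ span a simplex of at least this volume, which must then equal $\Delta$. Its edges at a vertex form a lattice basis, so its only lattice points are its vertices.
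\qed
\end{proof}

\begin{lemma}\label{lem:suff}
Every simplex stencil is stable on $\Omega$.
\end{lemma}

\begin{proof}
Let $E$ be the matrix with columns $b_k$ from \eqref{eq:simplex}. For $\tilde p(x)=p(Ex+a_0)$ and $\tilde u(x)=E^{-1}u(Ex)$ we have $(u,Gp)=(\tilde u,\nabla_+\tilde p)$. The norms $\Nd u$ and $\Nd{\tilde u}$ are equivalent, and $E^{-1}\Omega$ is a $C^1$ domain. So we may assume $G=\nabla_+$.

We regard $u_k(x)$ as a flow along the edge $(x,x+e_k)$, so that $Bu$ is the net outflow. Call this edge \emph{admissible} if $x\in I_h$. Put
\begin{equation}
D=\Omega/h,\quad I^\circ=\{x:Q_x\subset D\},\quad J=\{x\in\Z^d:\operatorname{dist}(x,D)\le d\}.
\end{equation}

\begin{claim}
For small $h$ the following hold.
\begin{enumerate}
\item[(a)] There is a map $\pi\colon J\to I^\circ$, equal to the identity on $I^\circ$, with $|\pi(x)-x|\le C$.
\item[(b)] Each point of $J\setminus I^\circ$ is within distance $C$ of a lattice point outside $J$.
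\item[(c)] For fixed $R$, any two points of $I_h$ at distance at most $R$ are joined by a lattice path in $I_h$ of length at most $C(R)$.
\end{enumerate}
\end{claim}

\noindent
The boundary of $\Omega$ is covered by finitely many open sets, in each of which $\Omega$ is the epigraph of a Lipschitz function in one of the directions $\pm e_k$. Points of $J\setminus I^\circ$ lie within distance $d$ of $\partial D$. Moving such a point a bounded number of steps along $\pm e_k$, inwards or outwards, gives (a) and (b). For (c), a shortest lattice path works if the first point is farther than $R$ from $\partial D$. Otherwise we first move both points inwards by the same bounded number of steps. This proves the claim.

\medskip
Let $f\in P_h$. It has zero sum, and each point $x$ of its support is an end of an admissible edge. By (a) and (c), we can send the flow $f(x)$ from $x$ to $\pi(x)$ along an admissible path of bounded length. Each edge is used by a bounded number of these paths. We obtain $u^1\in V_h$ with
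\begin{equation}
Bu^1=f-f',\qquad f'(y)=\sum_{\pi(x)=y}f(x),\qquad\|u^1\|+\|f'\|\le C\|f\|.
\end{equation}
Lemma~\ref{lem:flux} gives $u^2$ with $Bu^2=f'$ and $\Nd{u^2}\le C\|f\|$. It uses only edges with both ends in $J$.

For each such edge $(x,y)$ with an end outside $I^\circ$, move its flow to a path of bounded length in $I_h$ from $\pi(x)$ to $\pi(y)$. The resulting field $u^3$ lies in $V_h$. Its divergence is the push-forward of $f'$ by $\pi$, which is $f'$. By (b), each moved value of $u^2$ is a sum of a bounded number of nearby differences of $u^2$. Hence $\|u^3-u^2\|\le C\Nd{u^2}$.

The field $v=u^1+u^3\in V_h$ satisfies $Bv=f$ and $\Nd v\le C\|f\|$, so Lemma~\ref{lem:right} gives stability.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:barrier}]
Sufficiency follows from Lemma~\ref{lem:suff} and \eqref{eq:filter}. Conversely, suppose $\limsup\beta_h(G)>0$. By Lemma~\ref{lem:factor}, $g=\varphi g'$ with a filter $\varphi$ and a primitive stencil $G'$ for which $\limsup\beta_h(G')>0$. By Lemmas~\ref{lem:symbol} and~\ref{lem:volume}, $G'$ is a simplex stencil. The statement about $K_h$ follows from Lemma~\ref{lem:loss}.

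It remains to bound the order of such a stencil. By \eqref{eq:simplex},
\begin{equation}
b_k\cdot g(e^\xi)=\Phi(\xi)\,(e^{b_k\cdot\xi}-1),\qquad\Phi(\xi)=\varphi(e^\xi)e^{a_0\cdot\xi},\qquad\Phi(0)=1.
\end{equation}
The quadratic Taylor term vanishes only if $\nabla\Phi(0)=-b_k/2$. This cannot hold for both $k=1$ and $k=2$, so \eqref{eq:order} fails for $r=2$.
\qed
\end{proof}

\section{Discrete weak Stokes formulations on the unit square}

Now let $\Omega=(0,1)^2$, whose sides have only four normal directions. In view of Lemma~\ref{lem:factor}, we consider primitive stencils. Multiplying $g$ by a monomial only translates the pressure. We may therefore assume that the smallest box containing $S$ is $[0,m_1]\times[0,m_2]$. Here $m_j\ge1$, since $S$ cannot lie in a line.

For $k=(k_1,k_2)$, let $\Q_k$ be the space of complex polynomials of degree at most $k_j$ in $z_j$. We identify polynomials with their arrays of coefficients. After translating $I_h$ to $\{0,\dots,N-2\}^2$, the complexified spaces are
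\begin{equation}
V_h=\Q_{L-m}^2,\quad P_h=g\cdot\Q_{L-m}^2\subset\Q_L,\quad L=m+(N-2,N-2).
\end{equation}

We view $f\in\Q_k$ on $X=(\C\cup\{\infty\})^2$. Near $z_j=\infty$ it is represented by $z_j^{-k_j}f$, which is a polynomial in $1/z_j$. Let $Z\subset X$ be the set of common zeros of $g_1,g_2\in\Q_m$. It is finite, because $G$ is primitive and the box is minimal.

\begin{theorem}\label{thm:square}
Let $G$ be primitive. If $\one$ is the only point of $Z$ that has a coordinate of modulus one, then $G$ is stable on the unit square. Otherwise, $\beta_h\le Ch$ and $K_h\ge ch^{-2}$.
\end{theorem}

We first describe the pressure space and prove a division estimate. We say that $f\in\Q_k$ \emph{vanishes on} $Y\subset Z$ if, at each point of $Y$, its representative lies in the ideal generated by those of $g_1,g_2$ in the local ring. At the simple zero $\one$ this means $f(\one)=0$. The property is preserved under products $\Q_k\times\Q_{k'}\to\Q_{k+k'}$.

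\begin{lemma}[Image of the divergence]\label{lem:image}
If $k_j\ge2m_j$ for $j=1,2$, then $g\cdot\Q_{k-m}^2$ is the space of all $f\in\Q_k$ that vanish on $Z$. Its codimension in $\Q_k$ is $2m_1m_2$.
\end{lemma}

\begin{proof}
This is Max Noether's theorem on $X=\mathbb P^1\times\mathbb P^1$. The space $\Q_k$ consists of the global sections of $\mathcal O(k)$. Since $Z$ is finite, the Koszul sequence
\begin{equation}
0\to\mathcal O(k-2m)\to\mathcal O(k-m)^2\to\mathcal I(k)\to0
\end{equation}
is exact, where $\mathcal I$ is the ideal sheaf generated by $g_1,g_2$. As $H^1(X,\mathcal O(k-2m))=0$ for $k_j\ge2m_j$, the sequence of global sections is exact too. The codimension is $\dim\Q_k-2\dim\Q_{k-m}+\dim\Q_{k-2m}=2m_1m_2$.
\qed
\end{proof}

\begin{lemma}[Stable division]\label{lem:division}
Suppose that no point of $Z'=Z\setminus\{\one\}$ has a coordinate of modulus one, and fix $k$ with $k_1,k_2$ sufficiently large. There are finitely many $s_j\in\Q_k$, independent of $N$ and vanishing on $Z'$, with the following property. For large $N$, every $f\in\Q_L$ that vanishes on $Z'$ can be written as
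\begin{equation}\label{eq:division}
f=\sum_js_jf_j,\qquad f_j\in\Q_{L-k},\qquad\sum_j\|f_j\|\le C\|f\|.
\end{equation}
\end{lemma}

\begin{proof}
It suffices to obtain \eqref{eq:division} up to a remainder of norm $o(1)\|f\|$ as $N\to\infty$. The remainder again lies in $\Q_L$ and vanishes on $Z'$, so we can iterate and sum a geometric series.

Cut the array of coefficients of $f$ into four quadrants at $x_i=L_i/2$. Reversing the order of coefficients in direction $i$ replaces $z_i$ by $1/z_i$, and preserves norms, products and the hypothesis on $Z'$. It is therefore enough to treat the quadrant $F$ at the origin, and to take the union of the four families $\{s_j\}$.

Let $Y$ be the set of points of $Z'$ in the open unit bidisc. Choose $M$ such that, at each point of $Z'$, the ideal $(g_1,g_2)$ contains the $M$-th power of the maximal ideal. Vanishing on $Y$ is then a finite system $\Lambda f=0$ of linear conditions on derivatives at points of $Y$. The family $(\Lambda z^x)_{x\ge0}$ is square summable, and each monomial of $f-F$ has some exponent $x_i\ge L_i/2$. Hence
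\begin{equation}\label{eq:tail}
|\Lambda F|=|\Lambda(f-F)|=o(1)\|f\|.
\end{equation}

The polynomials $r_i=\prod_{y\in Y}(z_i-y_i)^M$, $i=1,2$, vanish on $Y$. Division with remainder by $z-a$, where $|a|<1$, is bounded independently of the degree. Indeed, evaluation at $a$ is bounded, and $|z-a|\ge1-|a|$ on $\T$. Dividing $F$ by $r_1$, and the remainder by $r_2$, we get
\begin{equation}
F=r_1F_1+r_2F_2+F_0,\qquad\|F_0\|+\|F_1\|+\|F_2\|\le C\|f\|,
\end{equation}
where $F_0$ lies in a fixed finite-dimensional space $W$. Since $\Lambda F_0=\Lambda F$, estimate \eqref{eq:tail} shows that $F_0$ is within $o(1)\|f\|$ of $W\cap\ker\Lambda$. Let $r_3,r_4,\dots$ be a basis of this subspace. With suitable scalars $F_3,F_4,\dots$ we have
\begin{equation}\label{eq:approx}
\Big\|F-\sum_{j\ge1}r_jF_j\Big\|=o(1)\|f\|,\qquad\sum_{j\ge1}\|F_j\|\le C\|f\|,
\end{equation}
and every $F_j$ has degree at most $L_i/2$ in $z_i$.

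Let $t$ be the product of $(z_i-y_i)^M$ over all $y\in Z'$ and all $i$ with $1<|y_i|<\infty$. Put $s_j=tr_j$, and require $k_i\ge M+\deg_{z_i}s_j$. Then $s_j\in\Q_k$ vanishes on $Z'$. At points of $Y$ this is due to the factor $r_j$. At points with $y_i=\infty$ the representative is divisible by $z_i^{-M}$. At the remaining points it is due to the factor $t$.

The function $1/t$ is holomorphic near the closed bidisc. Its Taylor polynomials $t_N$ of degree $\lfloor N/4\rfloor$ therefore converge to it uniformly on $\T^2$. For large $N$, the polynomials $f_j=t_NF_j$ lie in $\Q_{L-k}$ and satisfy $\|f_j\|\le C\|f\|$. By \eqref{eq:approx}, $\|F-\sum_js_jf_j\|=o(1)\|f\|$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:square}]
Suppose first that the condition on $Z$ holds. Fix $k$, large enough for Lemmas~\ref{lem:image} and~\ref{lem:division}, with $k_1-m_1=k_2-m_2$. Then $\Q_{L-k}$ consists of square arrays. Let $\chi$ be the array of ones in this space.

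Decompose $f\in P_h$ as in \eqref{eq:division}, and split $f_j=f_j^0+c_j\chi$ orthogonally, so that $f_j^0(\one)=0$. Lemma~\ref{lem:flux}, applied on a square, gives
\begin{equation}
f_j^0=\sum_{i=1}^2(1-z_i)\psi_{ji},\qquad\psi_{ji}\in\Q_{L-k-e_i},\qquad\Nd{\psi_{ji}}\le C\|f\|.
\end{equation}
The polynomial $(1-z_i)s_j\in\Q_{k+e_i}$ vanishes on all of $Z$. By Lemma~\ref{lem:image} it equals $g\cdot q_{ji}$ for some $q_{ji}\in\Q_{k+e_i-m}^2$ independent of $N$. Since $f(\one)=0$ and $\chi(\one)\ne0$, the polynomial $\sum_jc_js_j\in\Q_k$ also vanishes on $Z$. So it equals $g\cdot q$, with $q\in\Q_{k-m}^2$ and $\|q\|\le C\max_j|c_j|$. The field
\begin{equation}
v=-\sum_{j,i}q_{ji}\psi_{ji}-q\chi\in V_h
\end{equation}
satisfies $Bv=f$. Multiplication by a polynomial commutes with differences, so
\begin{equation}
\Nd v\le C\sum_{j,i}\Nd{\psi_{ji}}+C\max_j|c_j|\,\|\chi\|\le C\|f\|.
\end{equation}
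Thus $G$ is stable.

Now suppose that the condition fails. We modulate a parasitic mode, as is done with the checkerboard for bilinear-constant elements \cite{boland}. Swapping or reflecting coordinates does not change $\beta_h$. We may therefore assume $g(\alpha,\gamma)=0$ with $|\alpha|=1$ and $\gamma\in\C\setminus\{1\}$. With the convention $0^0=1$, put
\begin{equation}
p(x)=\Theta(x_1/N)\,\alpha^{x_1}\gamma^{x_2},\qquad0\le x_i\le L_i,
\end{equation}
where $\Theta$ is a polynomial of degree at most $2m_1m_2$. By the codimension formula of Lemma~\ref{lem:image}, for large $N$ we can choose $\Theta$, with a coefficient vector of norm one, such that $p\in P_h$. Let $T^2=\sum_{x_2=0}^{L_2}|\gamma|^{2x_2}$. Convergence of Riemann sums gives $\|p\|\ge c\sqrt N\,T$.

Since $g(\alpha,\gamma)=0$, on $I_h$ we have $Gp(x)=F(x_1)\gamma^{x_2}$ with $|F|\le C/N$. For $u\in V_h$, summation by parts in $x_2$ gives
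\begin{equation}
\sum_xu(x)\cdot Gp(x)=\frac1{1-\gamma}\sum_{x_1=0}^{N-2}\sum_{x_2=0}^{N-1}\gamma^{x_2}F(x_1)\cdot\big(u(x)-u(x-e_2)\big).
\end{equation}
Its modulus is at most $CN^{-1/2}\,T\Nd u\le Ch\|p\|\Nd u$. Hence $\beta_h\le Ch$, and Lemma~\ref{lem:loss} gives $K_h\ge ch^{-2}$.
\qed
\end{proof}

\section{Examples}

\subsection{Forward differences}

For $G=\nabla_+$ we have $g=(z_1-1,z_2-1)$ and $m=(1,1)$. The set $Z$ consists of the two simple zeros $\one$ and $(\infty,\infty)$. By Lemma~\ref{lem:image}, they impose on the pressure a zero mean and a zero value at the upper right corner. This explains the exceptional corner in the pressure space of \cite{source}. Theorem~\ref{thm:square} contains the Babu\v{s}ka--Aziz inequality used there (compare \cite{shin}).

\subsection{Higher-order differences along the axes}

\begin{corollary}\label{cor:axis}
Suppose that $G$ has order at least two and that each component $g_k$ depends only on $z_k$. Then, on the unit square, $\beta_h\le Ch$ and $K_h\ge ch^{-2}$.
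\end{corollary}

\begin{proof}
Such a stencil is primitive. If the simple root $1$ were the only nonzero root of $g_2$, then $g_2=z_2^j(z_2-1)$ for some $j\in\Z$. This would give $g_2(e^\xi)=\xi+(j+\frac12)\xi^2+\dots$, contrary to \eqref{eq:order}. So $g_2$ has a root $\gamma\ne0,1$, and $(1,\gamma)\in Z$.
\qed
\end{proof}

For example, the second-order forward difference has symbol $-\frac12(z-1)(z-3)$. It has no checkerboard mode and is stable on periodic grids, but the root $3$ makes it unstable on the square.

\subsection{Stable stencils of every order on the square}

Let $\delta_k=z_k-1$ be the symbol of the forward difference in direction $k$, and let $\ell_r(\delta)=\sum_{j=1}^r(-1)^{j-1}\delta^j/j$ be the symbol of the forward formula of order $r$.

\begin{corollary}\label{cor:high}
Let $r\ge2$, let $s>r$ be even, and let $\pp>r$ be a prime. The stencil with symbol
\begin{equation}\label{eq:new}
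g=\Big(\ell_r(\delta_1)+\frac1\pp\,\delta_2^{\,s},\ \ \ell_r(\delta_2)+\frac1\pp\,\delta_1^{\,s}\Big)
\end{equation}
has order at least $r$ and is stable on the unit square.
\end{corollary}

\begin{proof}
The order follows from \eqref{eq:order}, since $\ell_r$ is the Taylor polynomial of $\log(1+\delta)$. The terms of highest total degree in $g_1$ and $g_2$ are coprime, so the stencil is primitive. We have $m=(s,s)$. At a point of $X$ with exactly one infinite coordinate, one component of $g$ has the value $1/\pp$. The point $(\infty,\infty)$ is permitted by Theorem~\ref{thm:square}. So we need only consider the finite zeros, which satisfy
\begin{equation}\label{eq:zeros}
\delta_2^s=-\pp\,\ell_r(\delta_1),\qquad\delta_1^s=-\pp\,\ell_r(\delta_2).
\end{equation}
There are finitely many, so they are algebraic. Take a solution other than $(0,0)$. By \eqref{eq:zeros}, both of its coordinates are nonzero.

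Let $|\cdot|_\pp$ be an extension of the $\pp$-adic absolute value to the algebraic numbers. Write $a\sim b$ if $|a/b-1|_\pp<1$. This is an equivalence relation on nonzero numbers, compatible with products. Since $\pp>r$, the coefficients of $\ell_r$ have $\pp$-adic absolute value one. If $\mu=\max_k|\delta_k|_\pp$ were at least one, then \eqref{eq:zeros} would give $\mu^s\le\mu^r/\pp$, which is impossible. Hence $\mu<1$ and $\ell_r(\delta_k)\sim\delta_k$. As $s$ is even, \eqref{eq:zeros} gives $\delta_1^{s^2}\sim\pp^s\delta_2^s\sim-\pp^{s+1}\delta_1$, that is,
\begin{equation}\label{eq:padic}
\delta_1^{s^2-1}\sim-\pp^{s+1}.
\end{equation}

Suppose that $z_1=1+\delta_1$ has complex modulus one. Then $\bar\delta_1=-\delta_1/(1+\delta_1)\sim-\delta_1$. The conjugate pair also solves \eqref{eq:zeros}, so $\bar\delta_1$ satisfies \eqref{eq:padic} as well. Since $s^2-1$ is odd, we obtain $-1\sim1$. This is false, because $\pp$ is odd. By symmetry $|z_2|\ne1$ too, and Theorem~\ref{thm:square} applies.
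\qed
\end{proof}

The first case is $r=2$, $s=4$, $\pp=3$. With the divided forward differences $\nabla_{x+},\nabla_{y+}$ of \cite{source}, it reads
\begin{equation}
\begin{aligned}
\partial_xp&\approx\nabla_{x+}p-\tfrac h2\nabla_{x+}^2p+\tfrac{h^3}3\nabla_{y+}^4p,\\
\partial_yp&\approx\nabla_{y+}p-\tfrac h2\nabla_{y+}^2p+\tfrac{h^3}3\nabla_{x+}^4p.
\end{aligned}
\end{equation}
The last terms are of higher order than the truncation error, yet they change $K_h$ from at least $ch^{-2}$ to a bounded quantity. By Theorem~\ref{thm:barrier}, the same stencil becomes unstable once the corners of the square are rounded.

\section{Conclusions}

We have determined which stencils give a robust CRVPINN loss for the Stokes equations, on smooth domains in every dimension $d\ge2$ and on the unit square. On smooth domains the one-sided differences of \cite{source} are essentially the only choice, and the order is limited to one. On the square every order is possible, provided each derivative also uses transverse neighbours.

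The results concern a fixed stencil used at all interior points, with the full image of the divergence as the pressure space and the discrete $H^1$ norm, or a uniformly equivalent one, on the velocities. A robust higher-order method on a curved domain must leave this setting, for example through boundary closures, a smaller pressure space, staggering or stabilization. Order here means the truncation order of the gradient, and we claim no convergence rate for the no-slip problem. We have not determined the decay rate of $\beta_h$ in Theorem~\ref{thm:barrier} or the size of the stability constant of \eqref{eq:new}.

\end{document}
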